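\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\NZ}{\mathsf{NZ}}
\newcommand{\lin}{\mathsf{Lin}}
\newcommand{\bnsel}{\mathsf{BN\mbox{-}Sel}}
\newcommand{\loss}{\mathrm{L}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Attribute-Efficient Evolvability of Linear Functions by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Angelino and Kanade (2013) proved that, in Valiant's model of evolution, sparse
linear functions can be evolved under smooth distributions by a mechanism that
keeps every representation sparse. Their analysis compares the current
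representation with the best one on the same variables, and treats three regimes
with three kinds of mutation.

We prove the same theorem, for the same mechanism, by one averaging argument. A
short step straight toward the ideal function is, in expectation, a sum of legal
mutations of small total squared length, so one of these mutations must be
beneficial. The argument also gives better parameters. For $k$-sparse targets
with non-zero coefficients of magnitude in $[l,u]$, under $\Delta$-smooth
distributions, the sparsity of the representations drops from
$O((k/\Delta)^4(u/l)^2)$ to $\lceil 16k/\Delta^4\rceil$, and the lower bound $l$
is no longer needed.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Valiant's model of evolution~\cite{Valiant} asks which functions can be reached,
with feasible resources, by mutation and selection alone. An organism computes a
function of its environment, and its fitness is determined by the average error
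of this function with respect to an unknown \emph{ideal function}. In each
generation several mutants are produced, and selection sees only an estimate of
the fitness of each. Feldman~\cite{Feldman} showed that this process can simulate
every correlational statistical query algorithm, though the simulation may pass
through very complicated organisms.

Angelino and Kanade~\cite{AK} argued that the intermediate organisms should be
simple too. Their motivation came from transcription networks, in which a gene
typically responds to only a few of the many available regulators. Their main
result~\cite[Theorem~1]{AK} is that a linear function of $k$ out of $n$ variables
can be evolved under any smooth bounded distribution, from any starting
representation, through linear functions that are all sparse. The mechanism is
\emph{attribute-efficient}: with the other parameters fixed, the number of
generations does not grow with $n$ and the sample size grows only
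polylogarithmically.

\subsection{Our Contributions}

We give a short, self-contained proof of this theorem. The difficulty is to show
that a representation $w$ far from the target $f$ has a beneficial mutation even
when $w$ has used up its allowance of variables. The proof in~\cite{AK} introduces
the projection $f^S$ of $f$ onto the variables $S$ of $w$. If $w$ is much longer
than $f^S$, it is rescaled. Otherwise, if $w$ is far from $f^S$, one coefficient
is adjusted. If $w$ is very close to $f^S$, a missing variable is exchanged for
one with a small coefficient, and the resulting cross terms are controlled using
a lower bound $l$ on the non-zero coefficients of $f$.

We replace these three arguments with a single inequality, valid for every $w$.
It comes from splitting a small multiple of $f-w$ into mutations and adding up
their gains. No projection is needed. The cross terms are never estimated, since
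they add up exactly to a multiple of the loss. Each mutation we use moves
coefficients toward their target values, so the coefficients stay in range
automatically and rescaling plays no role.

The resulting statement, Theorem~\ref{thm:main}, contains that of~\cite{AK} as a
special case (Remark~\ref{rem:AK}). It needs representations with only
$\lceil 16k/\Delta^4\rceil$ variables, where $\Delta$ is the smoothness
parameter, and it allows arbitrarily small coefficients in the target. The second
theorem of~\cite{AK}, which concerns a different mechanism and incoherent
distributions, is not our subject.

\subsubsection*{Related Work}

The mechanism is that of~\cite{AK}, and so is the routine passage from beneficial
mutations to evolvability in the proof of Theorem~\ref{thm:main}. Our contribution
is Claim~\ref{claim:edit} and its proof.

The closest other work is on exchange algorithms for sparse convex optimization.
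Shalev-Shwartz, Srebro and Zhang~\cite{SSZ} showed that replacement steps compete
with the best $k$-sparse solution using $O(k\kappa^2)$ variables, where $\kappa$
is a condition number. Axiotis and Sviridenko~\cite{AS} gave an analysis of this
kind for orthogonal matching pursuit with replacement~\cite{JTD}, and showed that
the order $k\kappa^2$ is tight for it. Our sparsity bound has the same order, with
$\kappa=1/\Delta^2$. It also shares the underlying observation that coefficients
on irrelevant variables are part of the error, and so are small on average when
there are many of them. Those algorithms re-optimize all coefficients after each
exchange, which a mutation cannot do; they work at the projection $f^S$ that we
avoid. Beck and Eldar~\cite{BE} studied descent by single-coordinate changes and
swaps, and the associated optimality conditions.

Two standard ideas lie behind our averaging. One is to sum the effects of a
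family of test swaps, as in the analysis of local search for
$k$-median~\cite{Arya}. The other is to compare an average coordinate step with a
full step, as in the analysis of randomized coordinate descent~\cite{Nesterov}.
The only outside result we invoke is Hoeffding's inequality.

\subsubsection*{Organization}

Section~\ref{sec:model} fixes the model and notation. Section~\ref{sec:evolving}
describes the mechanism, states two claims about it, and derives the theorem.
Section~\ref{sec:conclusion} raises a further question. The remaining proofs are
given in full in Appendix~\ref{app:proofs}.

\section{Model and Preliminaries}
\label{sec:model}

We use the definitions of~\cite{AK}, specialized to linear functions and squared
loss. As there, coefficients are treated as exact real numbers.

\subsection{Valiant's Evolvability Framework}

A vector $w\in\reals^n$ stands for the function $x\mapsto w\cdot x$. Given an
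ideal function $f$ and a distribution $D$ on $\reals^n$, the \emph{loss} of $w$ is
$\loss(w)=\E_{x\sim D}[(f\cdot x-w\cdot x)^2]$. An evolutionary algorithm consists
of a set $R$ of representations, a mutator, a sample size $s$ and a tolerance $t$.
It may depend on $n$, on the accuracy $\epsilon\in(0,1)$ and on the parameters of
the classes considered, but not on $f$ or $D$. A generation with parent $w\in R$
has two stages.
\medskip

\noindent{\bf Mutator}: An efficient randomized procedure turns $w$ into a multiset
of $m$ mutants in $R$.
\medskip

\noindent{\bf Selection} ($\bnsel$): Let $\hat\loss$ be the average squared error
on $s$ fresh independent points from $D$. A mutant $w'$ is \emph{beneficial} if
$\hat\loss(w')\le\hat\loss(w)-t$, and \emph{neutral} if
$|\hat\loss(w')-\hat\loss(w)|<t$. The next parent is a random beneficial mutant
or, if there is none, a random neutral one. If neither kind exists, evolution
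halts.

\begin{definition}[Evolvability~\cite{Valiant,AK}]
An evolutionary algorithm \emph{evolves} a class $C$ under a class of distributions
$\mathcal D$ in $g$ generations if, for all $f\in C$, $D\in\mathcal D$ and
$\epsilon\in(0,1)$, and from every starting point in $R$, it reaches a
representation of loss less than $\epsilon$ within $g$ generations with
probability at least $1-\epsilon$. The quantities $g$, $m$, $s$ and $1/t$ must be
polynomially bounded in $n$ and $1/\epsilon$.
\end{definition}

\subsection{Sparse Linear Functions}
\label{sec:class}

Write $\NZ(w)=\{i : w_i\neq0\}$, and let $e^i$ be the $i$th standard basis vector.
For $k\ge1$ and $0\le l<u$, put
\[
\lin^k_{l,u}=\{w\in\reals^n : |\NZ(w)|\le k,\ \ l\le|w_i|\le u
\text{ for all } i\in\NZ(w)\}.
\]
We write $|v|_1$ and $|v|_2$ for the usual norms of a coefficient vector. The
notation $\ip{v}{v'}=\E_{x\sim D}[(v\cdot x)(v'\cdot x)]$ and
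$\norm{v}=\sqrt{\ip{v}{v}}$ refers to $D$, so that $\loss(w)=\norm{f-w}^2$.

\begin{definition}[$\Delta$-Smooth $G$-Nice Distribution~\cite{AK}]
\label{defn:smooth}
A distribution is \emph{$\Delta$-smooth} if it is the law of $x=\tilde x+z$, where
$\tilde x$ is any random vector and $z$ is independent of $\tilde x$ and uniform on
$[-\sqrt3\Delta,\sqrt3\Delta]^n$. It is \emph{$G$-nice} if $\E[x]=0$, every
coordinate has $\E[x_i^2]\le1$, and $|x|_2\le G$ throughout the support.
\end{definition}

The following lemma, proved in Appendix~\ref{app:class}, is all that we use about
the distribution.

\begin{lemma}
\label{lem:norms}
If $D$ is $\Delta$-smooth and $G$-nice, then for all $v\in\reals^n$ and all $x$ in
the support of $D$,
\[
\Delta|v|_2\le\norm{v}\le|v|_1 \qquad\text{and}\qquad |v\cdot x|\le G|v|_1 .
\]
In particular, $\Delta\le1$.
\end{lemma}

\section{Evolving Sparse Linear Functions}
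\label{sec:evolving}

Throughout, $f\in\lin^k_{0,u}$ and $D$ is $\Delta$-smooth and $G$-nice. The
representations are $R=\lin^K_{0,B}$, for any integer $K$ and real $B$ with
\begin{equation}
\label{eqn:KB}
K\ge16k/\Delta^4 \qquad\text{and}\qquad B\ge u .
\end{equation}
Since $f$ itself lies in $R$, every $w\in R$ satisfies
\begin{equation}
\label{eqn:diam}
\norm{f-w}\le|f-w|_1\le2KB .
\end{equation}

The mutator of Angelino and Kanade produces $m$ independent mutants of $w$. For
each, it applies one of the following three operations, with probability $1/3$
each. All random choices are uniform.
\begin{enumerate}
\item \emph{Scaling}: Multiply $w$ by a random number in $[-1,1]$.
\item \emph{Adjusting}: Choose $i\in\NZ(w)$ and redraw $w_i$ from $[-B,B]$.
\item \emph{Adding} or \emph{swapping}: Choose $i\notin\NZ(w)$ and draw $w_i$ from
$[-B,B]$. If the parent had fewer than $K$ variables, this is all (adding). If it
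had exactly $K$, also choose one of them, $j$, and set $w_j$ to zero (swapping).
\end{enumerate}
An operation that has no index to choose returns $w$. Call a vector an \emph{edit}
of $w$ if it is a possible outcome of adjusting, adding or swapping.

The idea of the analysis is to imitate the step from $w$ to $w+\eta(f-w)$, where
$\eta=\Delta^2/4$, one coordinate at a time. When $w$ already has $K$ variables,
each missing variable of $f$ must displace another, and we let it displace a
random irrelevant one. Deleting an irrelevant variable is a move in the right
direction, though of relative length $1$ instead of $\eta$. However, the expected
number of times a given variable is deleted is at most $k/K\le\eta^2$. In mean
square, then, the deletions are no larger than steps of relative length $\eta$.
This gives the first claim. Set
\[
c=\frac{\Delta^2}{32K}.
\]

\begin{claim}
\label{claim:edit}
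Every $w\in R$ other than $f$ has an edit $v$ with $\loss(v)\le(1-4c)\loss(w)$.
\end{claim}

The second claim follows because the mutator has a fair chance of landing near $v$.

\begin{claim}
\label{claim:mutant}
If $w\in R$ and $\loss(w)\ge\epsilon$, then a random mutant $w'$ of $w$ satisfies
$\loss(w')\le\loss(w)-c\epsilon$ with probability at least
$p=c\sqrt\epsilon/(6nKB)$.
\end{claim}

Both claims are proved in Appendix~\ref{app:evolving}. The theorem follows from
them by a union bound.

\begin{theorem}
\label{thm:main}
Let $K$ and $B$ satisfy~\eqref{eqn:KB}. The mutator above, with representation
class $\lin^K_{0,B}$ and selection rule $\bnsel$, evolves $\lin^k_{0,u}$, and hence
every $\lin^k_{l,u}$, under $\Delta$-smooth $G$-nice distributions. Moreover:
\begin{enumerate}
\item The number of generations is at most
$g=\lceil512K^3B^2/(\Delta^2\epsilon)\rceil$, which involves neither $n$ nor $G$.
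\item The sample size $s$ is at most $\log(2n)$ times a polynomial in $K$, $B$,
$G$, $1/\Delta$ and $1/\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\alpha=c\epsilon$, so that $g=\lceil16K^2B^2/\alpha\rceil$, and let
$H=(2KBG)^2$. Choose
\[
t=\frac{\alpha}{2},\qquad
m=\Bigl\lceil\frac1p\ln\frac{2g}{\epsilon}\Bigr\rceil,\qquad
s=\Bigl\lceil\frac{32H^2}{\alpha^2}\ln\frac{4g(m+1)}{\epsilon}\Bigr\rceil .
\]
These have the required sizes: $m$ grows linearly with $n$, and $n$ enters $s$ only
through $\ln(m+1)$.

Condition on the history up to a generation whose parent $w$ has
$\loss(w)\ge\epsilon$. By Claim~\ref{claim:mutant}, some mutant lowers the loss by
at least $\alpha$, except with probability $(1-p)^m\le\epsilon/(2g)$. By
Lemma~\ref{lem:norms} and~\eqref{eqn:diam}, all squared errors lie in $[0,H]$.
Hoeffding's inequality~\cite{Hoeffding} says that the average of $s$ independent
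variables in $[0,H]$ differs from its mean by more than $\tau$ with probability at
most $2\exp(-2s\tau^2/H^2)$. Hence, except with probability $\epsilon/(2g)$, we
have $|\hat\loss-\loss|\le\alpha/8$ at $w$ and at all $m$ mutants.

Suppose that neither exception occurs. Then some mutant lowers $\hat\loss$ by at
least $3\alpha/4>t$, so a beneficial mutant is selected. Whichever it is, it lowers
$\loss$ by at least $t-\alpha/4=\alpha/4$.

Thus, with probability at least $1-\epsilon$, each of the first $g$ generations
that starts with loss at least $\epsilon$ lowers the loss by at least $\alpha/4$.
By~\eqref{eqn:diam} the initial loss is at most $4K^2B^2\le g\alpha/4$, so the loss
falls below $\epsilon$ within $g$ generations.
\end{proof}

\begin{remark}
\label{rem:AK}
Theorem~1 of~\cite{AK} is the case $K=\lceil5184(k/\Delta)^4(u/l)^2\rceil$ and
$B=10uk/\Delta$. These values satisfy~\eqref{eqn:KB} because $l<u$ and
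$\Delta\le1$, and they make $g$ polynomial in $k$, $u$, $u/l$, $1/\Delta$ and
$1/\epsilon$. (The dependence on $k$ and $u$ is implicit in their statement and
explicit in their proof.) One may instead take $K=\lceil16k/\Delta^4\rceil$ and
$B=u$. This covers $l=0$, for which Remark~3 of~\cite{AK} lets $K$ grow with
$1/\epsilon$.
\end{remark}

\begin{remark}
Like~\cite{AK}, we count $G$ as a parameter separate from $n$, although
Definition~\ref{defn:smooth} forces $G^2\ge n\Delta^2$. Our proof uses only
$\max_i|x_i|\le G$. The sample size is therefore logarithmic in $n$, with no hidden
dependence, whenever the individual attributes are bounded by a constant.
\end{remark}

\section{Conclusion and Future Work}
\label{sec:conclusion}

The mechanism of Angelino and Kanade succeeds because, with $16k/\Delta^4$
variables available, its mutations can imitate on average a straight step toward
the target. For sparse optimization, Axiotis and Sviridenko~\cite{AS} reduce the
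sparsity from $O(k\kappa^2)$ to $O(k\kappa)$ by adaptively regularizing the
objective. Selection does not get to change its objective in this way. Is there
nevertheless a mutator for which linear representations with $O(k/\Delta^2)$
variables suffice?

\appendix
\section{Omitted Proofs}
\label{app:proofs}

\subsection{Proofs from Section~\ref{sec:class}}
\label{app:class}

\begin{proof}[Proof of Lemma~\ref{lem:norms}]
The coordinates of $z$ are independent with variance $\Delta^2$. Given $\tilde x$,
the variable $v\cdot x$ therefore has variance $\Delta^2|v|_2^2$, and so
$\norm{v}^2\ge\Delta^2|v|_2^2$. Both upper bounds follow from the triangle
inequality, as $\norm{e^i}\le1$ and $|x_i|\le G$. Taking $v=e^1$ gives $\Delta\le1$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:evolving}}
\label{app:evolving}

\begin{proof}[Proof of Claim~\ref{claim:edit}]
Let $r=f-w$, $\eta=\Delta^2/4$, $S=\NZ(w)$ and $F=\NZ(f)$. For each
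$i\in S\cup F$ we define a possibly random edit $w+d^i$, in such a way that
\begin{equation}
\label{eqn:moments}
\E\sum_i d^i=\eta r
\qquad\text{and}\qquad
\E\sum_i|d^i|_2^2\le2\eta^2|r|_2^2 .
\end{equation}

If $|S|<K$, take $d^i=\eta r_ie^i$, which adjusts or adds variable $i$; then
\eqref{eqn:moments} is immediate. If $|S|=K$, let
\[
\theta=\frac{|F\setminus S|}{|S\setminus F|}
\le\frac{k-|S\cap F|}{K-|S\cap F|}\le\frac kK\le\eta^2\le\eta ,
\]
choose $j$ uniformly from $S\setminus F$, and take
\[
d^i=\begin{cases}
\eta r_ie^i & \text{for } i\in S\cap F \quad\text{(adjusting)},\\
(\eta-\theta)r_ie^i & \text{for } i\in S\setminus F \quad\text{(adjusting)},\\
\eta r_ie^i+r_je^j & \text{for } i\in F\setminus S
  \quad\text{(swapping, since $r_j=-w_j$)}.
\end{cases}
\]
Each index in $S\setminus F$ is swapped out by $\theta$ of these edits in
expectation. Hence the terms $r_je^j$ contribute
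$\theta\sum_{i\in S\setminus F}r_ie^i$ to the first expectation
in~\eqref{eqn:moments}, cancelling the $-\theta$ in the second line. To the second
expectation they contribute $\theta\sum_{i\in S\setminus F}r_i^2\le\eta^2|r|_2^2$,
and all other terms together contribute at most $\eta^2|r|_2^2$. This
proves~\eqref{eqn:moments}. In every case, each coefficient of $w+d^i$ lies between
the corresponding coefficients of $w$ and $f$, hence in $[-B,B]$, so $w+d^i$ is
indeed an edit.

Each $d^i$ has at most two non-zero entries, so Lemma~\ref{lem:norms} gives
$\norm{d^i}^2\le|d^i|_1^2\le2|d^i|_2^2$. It also gives
$4\eta|r|_2^2=\Delta^2|r|_2^2\le\norm{r}^2$. Therefore, by~\eqref{eqn:moments},
\[
\E\sum_i\bigl(\loss(w)-\loss(w+d^i)\bigr)
=\E\sum_i\bigl(2\ip{r}{d^i}-\norm{d^i}^2\bigr)
\ge2\eta\norm{r}^2-4\eta^2|r|_2^2
\ge\eta\,\loss(w).
\]
The sum has at most $2K$ terms, so some edit lowers the loss by at least
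$\eta\,\loss(w)/(2K)=4c\,\loss(w)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:mutant}]
Let $v$ be the edit from Claim~\ref{claim:edit}, and let
$\rho=\norm{f-w}\ge\sqrt\epsilon$. With probability at least $1/(3nK)$, the mutator
chooses the operation and the indices that produce $v$. Given this, $w'$ agrees
with $v$ except in one coordinate $i$, where it is uniform on $[-B,B]$. We have
$v_i\in[-B,B]$, and $c\rho\le B$ by~\eqref{eqn:diam}, so $|w'_i-v_i|\le c\rho$ with
conditional probability at least $c\rho/(2B)$. Altogether, with probability at
least $p$,
\[
\norm{f-w'}\le\norm{f-v}+|v_i-w'_i|\le\sqrt{1-4c}\,\rho+c\rho\le(1-c)\rho ,
\]
and then $\loss(w')\le(1-c)\rho^2\le\loss(w)-c\epsilon$.
\end{proof}

\end{document}
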